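# Causal Mediation Analysis without a Structural Model: A Nuclear-Norm Criterion and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

G-estimation under No Essential Heterogeneity (NEH) uses the conditional average treatment effect (CATE) on the mediator as an instrument. It requires a correct parametric model for how the direct and mediator effects vary with the covariates. We determine when a rich covariate representation can replace both that model and NEH. We take the mediator CATE to be a Gaussian head on a known representation, drawn independently of the outcome's response to a shift of the mediator. That response is analytic in the shift and need only be measurable in the covariates. We prove that natural direct and indirect effects are identified if and only if the representation has infinite nuclear norm on every set of positive probability. For affine responses, we determine the minimax error up to constants for every representation and sample size, and attain it with a two-stage estimator. For an infinitely wide ReLU layer on the sphere in $\mathbb R^d$, identification holds exactly when $d\ge4$. The minimax error is of order $1/\log n$ for $d=4$ and $n^{-(d-4)/(2d+4)}$ for $d\ge5$.

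## 1 Introduction

A randomized experiment identifies the total effect of a treatment, but not the part that passes through a mediator. The usual remedy, sequential ignorability (Imai et al., 2010), excludes unmeasured mediator–outcome confounding. Ten Have et al. (2007) allowed such confounding under rank preservation, and Zheng and Zhou (2015) weakened rank preservation to NEH. Faleh et al. (2026) combined the latter approach with representation learning. Their estimator, UNIT, learns the mediator CATE $\tau_M$ with a neural network and uses it as a G-estimation weight.

In their leading model, the outcome CATE satisfies
$$\tau_Y(x)=\theta_1+\theta_2\,\tau_M(x).$$
The covariates may modify the effect on the mediator in any way, but may not modify the direct effect. Suppose, for example, that a therapy relieves depression partly by improving sleep. Every difference in benefit between patient profiles is then attributed to sleep. Small (2012) treats this restriction as a key assumption and gives a sensitivity analysis for it. Richer structural models are possible, but their basis functions must be known.

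Several lines of work relax restrictions of this kind. Kolesár et al. (2015) and Bowden et al. (2015) allow many instruments to have direct effects that are uncorrelated with their first-stage effects. Fu (2024) uses the same idea for mediation with a random sample of subgroups. Guo et al. (2022) exploit a first stage that is more nonlinear than a specified space of violations.

The closest mathematical results concern spatial confounding. Datta and Stein (2025) characterize, for common covariance families, when a constant slope between two Gaussian fields is consistently estimable. Huang (2026) gives minimax rates for a constant slope under power-law spectral conditions. In our problem the response may be nonlinear and may vary measurably over an arbitrary covariate space. The analogue of the exposure field is a CATE, which is never observed.

In Faleh et al. (2026), the learned representation affects precision but not identification. We ask when the representation behind the mediator CATE can itself identify the mechanism. Our premise is a form of the independence of causal mechanisms (Janzing and Schölkopf, 2010, 2018): the head that maps the representation to $\tau_M$ is not tuned to the outcome's response. Representations used in practice often have a few dominant directions. In that case the premise does not make the direct effect uncorrelated with $\tau_M$ across individuals, and regressing one CATE on the other remains inconsistent.

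**Contributions.** First, we give a necessary and sufficient condition on the representation for nonparametric identification of natural effects (Theorem 1). Neither sequential ignorability, NEH, nor a parametric structural model is assumed. Second, for affine responses, we characterize the minimax error for every bounded representation and every sample size (Theorem 2). Third, we evaluate this error for standard representations (Corollary 2). For these, arbitrary heterogeneity in the mediator effect costs no more in rate than a constant effect.

**Outline.** Section 2 presents the framework and the identification theorem. Section 3 gives the estimator and the minimax theorem. Section 4 treats specific representations, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Causal Framework

### 2.1 Model and potential outcomes

We observe $(X_i,T_i,M_i,Y_i)$ for $i=1,\dots,n$. The covariate $X$ has law $P$ on a standard Borel space. Let $M(t)$ and $Y(t,m)$ be the potential mediators and outcomes, and let $\tau=\tau_M$ and $\tau_Y$ be the two CATEs. The conditional natural effects are
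$$\mathrm{NDE}(x)=\mathbb E[Y(1,M(0))-Y(0,M(0))\mid X=x],\qquad \mathrm{NIE}(x)=\tau_Y(x)-\mathrm{NDE}(x).$$

We write $Pf=\int f\,dP$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(P)$, while $a\cdot b$ and $|a|$ refer to $\ell^2$. A function $A\in L^2(P;\ell^2)$ is identified with the Hilbert–Schmidt operator $a\mapsto A(\cdot)\cdot a$ from $\ell^2$ to $L^2$. Its operator norm is $\|A\|_{\rm op}$. Its nuclear norm $\|A\|_{\rm nuc}\in[0,\infty]$ is the sum of its singular values.

### 2.2 Causal assumptions

The population is indexed by a random head $\xi$, which is drawn once. Given $\xi$, units are independent and identically distributed, and all causal effects are defined conditionally on $\xi$.

**Assumption 1 (Consistency and randomization).** $M=M(T)$ and $Y=Y(T,M)$. Given $\xi$, we have $X\sim P$, and $T\sim\mathrm{Bernoulli}(p)$ is independent of $X$ and of the potential variables. The probability $p\in(0,1)$ is known.

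**Assumption 2 (Representation).** For a known map $\Phi$ into $\ell^2$ with $|\Phi(x)|\le1$,
$$\tau(x)=\sum_j\xi_j\Phi_j(x),\qquad \xi_j\ \text{independent }\mathcal N(0,1).$$
For some $c_0>0$ and all $f\in L^2$, $\operatorname{Var}\langle f,\tau\rangle\ge c_0^2(Pf)^2$.

The last condition holds if one coordinate of $\Phi$ is a bias unit equal to $c_0$. It is used only for negative results about average effects. The assumption covers finite layers and the Gaussian-process limits of wide networks (Neal, 1996).

After rotating the head and discarding null directions, we may write $\Phi_j=\sqrt{\lambda_j}\,e_j$. Here the $e_j$ are orthonormal in $L^2$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Then $\xi_j=\lambda_j^{-1/2}\langle\tau,e_j\rangle$ is a function of $\tau$.

**Assumption 3 (Independent response).** There is a measurable function $R(x,s)$, not depending on $\xi$, such that
$$\tau_Y(x)=R(x,\tau(x)),\qquad \mathrm{NDE}(x)=R(x,0).$$
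It belongs to the class $\mathcal R$ of functions that are entire in $s$ and satisfy $P|R(\cdot,0)|<\infty$ and $\mathbb E\|\partial_s^kR(\cdot,\tau(\cdot))\|^2<\infty$ for all $k\ge0$.

The value $R(x,s)$ is the effect that treatment would have at $x$ if its mean effect on the mediator were $s$. Baseline levels of $M$ and $Y$ may depend on $\xi$ in any way. Three examples show the scope of the assumption.

*NEH with unknown effect modification.* Under NEH and the structural mean $g(x)+\theta_1(x)t+\theta_2(x)m$,
$$R(x,s)=\theta_1(x)+\theta_2(x)s.\tag{1}$$
This lies in $\mathcal R$ whenever $\theta_1\in L^2$ and $\theta_2$ is bounded.

*Essential heterogeneity.* In Scenario D of Faleh et al. (2026), a standard normal latent variable $L$ multiplies the mediator response by $1+\kappa L$ and adds $\gamma L$ to the mediator slope. Then $R(x,s)=\theta_1+(\theta_2+\gamma\kappa)s$. The slope of $R$ is no longer the controlled mediator effect, but $R$ still gives the natural effects.

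*Nonparametric outcomes.* Let
$$M(t)=m_0(X,U)+t\,\rho(X,U)\,\tau(X)+Z,\qquad Y(t,m)=y(t,m,X,U).$$
Here $U$ has an arbitrary law given $X$, the baseline $m_0$ is integrable, and $\rho$ is bounded with $\mathbb E[\rho\mid X]=1$. The function $y$ is bounded and measurable, and $Z$ is independent nondegenerate Gaussian noise. None of these ingredients involves $\xi$. Differentiating the Gaussian density gives $|\partial_s^kR|\le C^{k+1}\sqrt{k!}$, so $R\in\mathcal R$.

### 2.3 The mediator CATE and identification

We call a quantity *identified* over a class of responses if a single Borel function of $(\tau,\tau_Y)$ returns it, for every response in the class and almost every head. In our counterexample the whole observed law is a function of $(\tau,\tau_Y)$, so the negative result also covers methods that use more than the two CATEs.

We call $\Phi$ *nowhere nuclear* if $\|\mathbf 1_E\Phi\|_{\rm nuc}=\infty$ for every set $E$ with $P(E)>0$. For the whole covariate space, this reads $\sum_j\sqrt{\lambda_j}=\infty$.

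**Theorem 1 (Identification).** *Under Assumptions 1–3, the following are equivalent.*

1. *$\Phi$ is nowhere nuclear.*
2. *The functions $\mathrm{NDE}(\cdot)$ and $\mathrm{NIE}(\cdot)$ are identified over $\mathcal R$.*
3. *The average indirect effect $P(\mathrm{NIE})$ is identified over rank-preserving models with response (1), where $\theta_1\in L^2$ and $|\theta_2|\le1$.*

*When they hold, every derivative $\partial_s^kR(\cdot,\tau(\cdot))$ is also identified. In particular, so is the function $\theta_2(\cdot)$ in (1).*

Thus the condition needed for one average in a linear, rank-preserving model already gives all conditional natural effects in the nonparametric model. The proof uses Gaussian integration by parts to differentiate $R$ in $s$ from a single realization of $(\tau,\tau_Y)$. This parallels the classical recovery of $F'(B_t)$ from the quadratic covariation of $F(B_t)$ with a Brownian path $B_t$.

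Independence can be relaxed. Call a uniformly bounded class $\mathcal C$ of functions *simple* if
$$w(\mathcal C)=\sup_{Q}\ \sup_{\mathcal C_0\subset\mathcal C\text{ finite}}\mathbb E\max_{f\in\mathcal C_0}|G_Q(f)|<\infty,$$
where $Q$ ranges over probability measures and $G_Q$ is the isonormal Gaussian process on $L^2(Q)$. By Dudley's entropy bound, bounded VC-subgraph classes and their convex hulls are simple. Bounded ReLU networks of a fixed architecture are one example.

**Corollary 1 (Dependence on the head).** *Let $\Phi$ be nowhere nuclear and $\mathcal C$ simple. Suppose that the response is $R(x,s)+\theta_1(x)+\theta_2(x)s$, where*

- *$R\in\mathcal R$ may be random, and the law of $\xi$ given $R$ is absolutely continuous with respect to the standard Gaussian law;*
- *$\theta_1,\theta_2\in\operatorname{span}\mathcal C$ may depend on $\xi$ in any way.*

*Then the map constructed for Theorem 1 returns the natural effects almost surely.*

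The first condition allows a Gaussian head to have any finite mutual information with $R$. Taking $R=0$ gives identification in the ordinary sense, with no independence assumption. For almost every mediator CATE, one map recovers all structural functions in $\operatorname{span}\mathcal C$, and the analyst does not need to know $\mathcal C$.

## 3 Methods: Weight Estimation without a Structural Model

### 3.1 The learnable representation

We now consider finite samples and affine responses (1). We treat $P$ as known.

**Assumption 4 (Moments).** $\|\theta_1\|\le1$ and $\theta_2\in\mathcal F$, where $\mathcal F$ is a convex symmetric subset of $\mathcal F_\infty=\{f:|f|\le1\}$. For a fixed $C_0\ge4$ and some nonrandom $v\ge0$ with $Pv\le C_0$,
$$\mathbb E[M^2\mid X,T,\xi]\le C_0\{1+\tau(X)^2\},\qquad \mathbb E[Y^2\mid X,T,\xi]\le v(X)+C_0\,\tau(X)^2 .$$

No smoothness is imposed on the baselines or on $\theta_1$. The minimax error for a target $\psi$ is
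$$\mathfrak r_n(\psi;\mathcal F)=\inf_{\hat\psi}\ \sup\ \{\mathbb E(\hat\psi-\psi)^2\}^{1/2}.$$
The supremum runs over all models that satisfy (1) and Assumptions 1–4 with the given $P$, $\Phi$ and $p$. The expectation is over the head and the sample.

A direction $e_j$ with $\lambda_j\ll1/n$ is barely visible in the data. We therefore define the *learnable representation* $B$ by
$$r_j=\Big(\frac{\lambda_j}{\lambda_j+1/n}\Big)^{1/2},\qquad b_j=r_j\sqrt{\lambda_j},\qquad B_j(x)=b_je_j(x).$$
The finite-sample counterpart of the nuclear norm, and its dual norm, are
$$\|A\|_n=\inf_{A=A_1+A_2}\big\{\|A_1\|_{\rm nuc}+\sqrt n\,P|A_2|\big\},\qquad \|N\|_n^*=\max\Big\{\|N\|_{\rm op},\ \frac{\operatorname{ess\,sup}_x|N(x)|}{\sqrt n}\Big\}.$$
Following the modulus approach of Donoho (1994), for $\varphi\in L^2$ we set
$$\omega_n(\varphi,\mathcal F)=\sup\{\langle\varphi,f\rangle:\ f\in\mathcal F,\ \|fB\|_n\le1\},\qquad \omega_n=\omega_n(1,\mathcal F_\infty).$$
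Appendix B shows that there is a nonrandom $N\in L^2(P;\ell^2)$ with
$$\|N\|_n^*\le\omega_n(\varphi,\mathcal F),\qquad \sup_{f\in\mathcal F}|\langle f,\varphi-N\cdot B\rangle|\le\omega_n(\varphi,\mathcal F).\tag{2}$$
Finding $N$ is a convex problem that does not involve the data. Section 4 gives an explicit choice for homogeneous representations.

### 3.2 The two-stage algorithm

Define $\tilde M=(T-p)M/\{p(1-p)\}$, and define $\tilde Y$ likewise. Split the sample into three folds of nearly equal size, and let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ denote the fold averages.

**Stage 1: weight estimation.** Compute two estimates of the head,
$$\hat\xi_j=\frac{\mathbb P_1[\tilde Me_j(X)]}{\sqrt{\lambda_j+1/n}},\qquad \hat\xi_j'=\frac{\mathbb P_2[\tilde Me_j(X)]}{\sqrt{\lambda_j+1/n}}.$$
With $r=\operatorname{diag}(r_j)$, form
$$\hat W=N\cdot\hat\xi,\qquad \hat\tau=B\cdot\hat\xi',\qquad \hat W_{\rm NIE}=\hat W\hat\tau-(rN)\cdot(rB).$$
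The series for $\hat W$ is defined through the kernel $\sum_jN_j(x)e_j(x')/\sqrt{\lambda_j+1/n}$, which converges in $L^2(P\otimes P)$. The same applies to $\hat\tau$.

**Stage 2: structural estimation.** Estimate $\langle\varphi,\theta_2\rangle$ by $\mathbb P_3[\hat W(X)\tilde Y]$. For the average indirect effect, use the $N$ for $(\varphi,\mathcal F)=(1,\mathcal F_\infty)$ and report $\mathbb P_3[\hat W_{\rm NIE}(X)\tilde Y]$. Subtracting this from $\mathbb P_3\tilde Y$ estimates the average direct effect.

### 3.3 Quality of the estimator

**Theorem 2 (Minimax error).** *For every representation satisfying Assumption 2 and every $n\ge3$:*

*(a) $\mathfrak r_n(\langle\varphi,\theta_2\rangle;\mathcal F)\asymp\omega_n(\varphi,\mathcal F)$.*

*(b) $\mathfrak r_n(P(\mathrm{NIE});\mathcal F_\infty)\asymp\mathfrak r_n(P(\mathrm{NDE});\mathcal F_\infty)\asymp\omega_n$.*

*The constants depend only on $p$ and $C_0$, and in the lower bounds of (b) also on $c_0$. The two-stage estimators attain the upper bounds. The lower bounds already hold for rank-preserving models with Gaussian errors. Moreover:*

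*(c) For a fixed representation, $\omega_n\to0$ if and only if $\Phi$ is nowhere nuclear.*

**Inference.** By Chebyshev's inequality, the estimate plus or minus $C\omega_n/\sqrt\alpha$ is a finite-sample $(1-\alpha)$ interval for either average natural effect. Coverage is averaged over the head and is uniform over the model.

## 4 Results for Specific Representations

Call $\Phi$ *homogeneous* if $\sum_{j:\lambda_j=\lambda}e_j(x)^2$ is constant in $x$ for each eigenvalue $\lambda$. Invariant kernels on spheres, tori and hypercubes are homogeneous under the uniform law. Set
$$S_n=\sum_{j\le n}b_j+\sqrt n\,\beta_n,\qquad \beta_n=\Big(\sum_{j>n}b_j^2\Big)^{1/2}.$$

**Corollary 2.** *For a homogeneous representation, $\omega_n\asymp\min(1,1/S_n)$. The same order holds for $\omega_n(1,\mathcal F)$ when $\mathcal F$ consists of the constants in $[-1,1]$. The representation is nowhere nuclear if and only if $\sum_j\sqrt{\lambda_j}=\infty$.*

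The weight is explicit in this case. Take $u_j=1$ for $j\le n$ and $u_j=\min(1,\sqrt n\,b_j/\beta_n)$ for $j>n$. Replace the $u_j$ by their average within each eigenspace, and put
$$N_j=u_je_j\Big/\sum_ku_kb_k.\tag{3}$$
When $S_n\ge1$, this satisfies (2) for $\varphi=1$ up to a constant factor.

The following table gives the minimax error. It applies to both average natural effects, to the average mediator effect $P\theta_2$, and to a constant $\theta_2$.

| Representation | Regime | Identified | Minimax error |
|---|---|---|---|
| Infinite ReLU layer, sphere in $\mathbb R^d$ | $d=2,3$ | no | $1$ |
| | $d=4$ | yes | $1/\log n$ |
| | $d\ge5$ | yes | $n^{-(d-4)/(2d+4)}$ |
| Matérn smoothness $\nu$, $d$-dimensional torus | $\nu>d/2$ | no | $1$ |
| | $\nu=d/2$ | yes | $1/\log n$ |
| | $\nu<d/2$ | yes | $n^{-(d-2\nu)/(2d+4\nu)}$ |
| Bias unit and $k$ equally weighted Walsh features | $k\ge1$ | no | $\min(1,\ k^{-1/2}+\sqrt k/n)$ |

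For the ReLU layer with $d=25$, the dimension used by Faleh et al. (2026), the exponent is $7/18$. The last row shows that a finite layer can be useful without giving exact identification. Its width acts as a second sample size, and $k\asymp n$ gives error of order $n^{-1/2}$.

The Matérn threshold agrees with the formal limit of the condition of Datta and Stein (2025) as the smoothness of their confounder tends to zero. Their estimators do not need known covariance parameters, so neither set of results contains the other.

## 5 Discussion

### 5.1 Summary of findings

For a correct constant-coefficient model, Faleh et al. (2026) show that a weight is better the more it correlates with $\tau_M$. This ranking fails once the direct effect varies. With constant $\theta_2$ and the oracle CATE as weight, UNIT converges to
$$\theta_2+\frac{\operatorname{Cov}_P(\theta_1,\tau)}{\operatorname{Var}_P(\tau)}.$$
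If $\theta_1$ is a centred eigenfunction $e_j$, the covariance equals $\sqrt{\lambda_j}\,\xi_j$, which is almost surely nonzero. The weight (3) instead spreads its variance evenly over the learnable directions, so that no fixed direct effect can align with it.

### 5.2 Limitations and future research

**The independence premise.** Assumptions 2 and 3 are substantive. They exclude a direct effect proportional to $\tau_M$, as could arise if unmeasured compliance scaled both pathways. The conclusions hold for almost every head, or on average over heads. They give no guarantee for a CATE fixed in advance.

**The representation.** We treat $\Phi$ and $P$ as known, as with a prespecified architecture or a representation trained on separate data. We do not treat learning $\Phi$ from the trial itself.

**Nonlinear responses.** Theorem 1 reaches $R(x,0)$ by analytic extrapolation, and Theorem 2 covers affine responses only. Without NEH, our results concern natural effects and not controlled effects.

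### 5.3 Conclusion

When the head is independent of the outcome's response, the representation determines whether mediation can be analysed without a structural model. Its nuclear norm decides identification, and the norm $\|\cdot\|_n$ of its learnable part decides the attainable accuracy.

## Appendix A. Detailed Derivation: Identification

### A.1 Proof of Theorem 1

Call $N\in L^2(P;\ell^2)$ *finite* if $N_j=0$ for all $j$ beyond some $J$.

**Step 1 (Integration by parts).** Let $F(x,s)$ be measurable and continuously differentiable in $s$. Put $y=F(\cdot,\tau)$ and $y'=\partial_sF(\cdot,\tau)$, and assume $\mathbb E\|y\|^2+\mathbb E\|y'\|^2<\infty$. We claim that for finite $N$,
$$\mathbb E\big(\langle N\cdot\xi,y\rangle-\langle N\cdot\Phi,y'\rangle\big)^2\le\|N\|_{\rm op}^2\big(\mathbb E\|y\|^2+\mathbb E\|y'\|^2\big).\tag{4}$$

Condition on $(\xi_j)_{j>J}$, and set $u_j=\langle N_j,y\rangle$ for $j\le J$. By Fubini's theorem, $u_j$ lies in the Gaussian Sobolev space $W^{1,2}$ on $\mathbb R^J$, with $\partial_ku_j=\langle N_j,y'\Phi_k\rangle$. The Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1) states that
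$$\mathbb E\Big\{\sum_j(\xi_ju_j-\partial_ju_j)\Big\}^2\le\mathbb E\sum_ju_j^2+\mathbb E\sum_{j,k}(\partial_ku_j)^2 .$$
The expression in braces is the difference in (4). On the right,
$$\sum_ju_j^2\le\|N\|_{\rm op}^2\|y\|^2,\qquad \sum_{j,k}(\partial_ku_j)^2\le\|N\|_{\rm op}^2\sum_k\|y'\Phi_k\|^2\le\|N\|_{\rm op}^2\|y'\|^2 .$$
This proves (4).

**Step 2 (Density).** Let $\Phi$ be nowhere nuclear and let $\epsilon>0$. We claim that the convex set $\{N\cdot\Phi: N\text{ finite},\ \|N\|_{\rm op}\le\epsilon\}$ is dense in $L^2$.

If it is not, separation gives a nonzero $f\in L^2$ such that $\langle f,N\cdot\Phi\rangle=\operatorname{tr}(N^*f\Phi)$ is bounded above on this set. By trace duality, the supremum is $\epsilon\|f\Phi\|_{\rm nuc}$. Choose $c>0$ such that $E=\{|f|>c\}$ has positive probability. Multiplication by $\mathbf 1_E/f$ has norm at most $1/c$. Hence $\|\mathbf 1_E\Phi\|_{\rm nuc}\le\|f\Phi\|_{\rm nuc}/c<\infty$, a contradiction.

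**Step 3 (Statement 1 implies statement 2).** Let $(\varphi_m)$ be an orthonormal basis of $L^2$. By Step 2, there are finite $N^{mk}$ with
$$\|N^{mk}\|_{\rm op}\le2^{-k},\qquad \|N^{mk}\cdot\Phi-\varphi_m\|\le2^{-k}.$$
Define
$$D(\tau,y)=\sum_m\Big(\lim_{k\to\infty}\langle N^{mk}\cdot\xi,y\rangle\Big)\varphi_m$$
when the limits exist and are square-summable, and set $D=0$ otherwise. This is a Borel map, because each $\xi_j$ is a continuous function of $\tau$.

The bounds (4) are summable in $k$. For $y$ and $y'$ as in Step 1, it follows that $D(\tau,y)=y'$ almost surely. Put $y_0=\tau_Y$ and $y_{l+1}=D(\tau,y_l)$. By induction, almost surely $y_l=\partial_s^lR(\cdot,\tau)$ for every $l$. Since $R(x,\cdot)$ is entire,
$$\mathrm{NDE}(x)=\sum_{l\ge0}\frac{(-\tau(x))^l}{l!}\,y_l(x)\qquad\text{for }P\text{-almost every }x.\tag{5}$$
This proves statement 2 and the claim about derivatives. Statement 2 clearly implies statement 3.

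**Step 4 (Statement 3 implies statement 1).** We use the classical link between trace-class conditions and Gaussian paths lying in a smaller Hilbert space (Driscoll, 1973). Suppose that $P(E)>0$ and that $\mathbf 1_E\Phi$ has nonzero singular values $s_k$ with $\sum_ks_k<\infty$. Then $\mathbf 1_E\tau=\sum_ks_k\xi_k'g_k$, where the $g_k$ are orthonormal and the $\xi_k'$ are independent standard normal variables.

Independently of $\xi$, draw $\theta_1=\sum_k\sqrt{s_k}\,\zeta_kg_k$ with standard normal $\zeta_k$. This function lies in $L^2$ almost surely. With independent standard normal errors $V$ and $\varepsilon$, let
$$M(t)=t\,\tau(X)+V,\qquad Y(t,m)=\theta_1(X)t+\theta_2(X)(m-V)+\varepsilon .$$
The model is rank preserving. Since $Y=T\tau_Y(X)+\varepsilon$, its observed law depends only on $(\tau,\tau_Y)$.

Given $\xi$, changing $\theta_2$ from $0$ to $\mathbf 1_E$ has the same effect on $\tau_Y$ as shifting each $\zeta_k$ by $\sqrt{s_k}\,\xi_k'$. This shift lies in $\ell^2$ almost surely. By the Cameron–Martin theorem (Bogachev, 1998), the two joint laws of $(\tau,\tau_Y)$ are equivalent.

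By Fubini's theorem, an identifying map equals $0$ almost surely under the first law, and hence under the second. Under the second it must also equal $\langle\mathbf 1_E,\tau\rangle$. That variable is Gaussian with variance at least $c_0^2P(E)^2>0$, a contradiction. ∎

### A.2 Proof of Corollary 1

Absolute continuity preserves almost-sure statements. We may therefore fix $R$ and take $\xi$ standard Gaussian.

Let $N$ be finite and let $h\in L^2$ be nonzero. The process $f\mapsto\langle N\cdot\xi,fh\rangle$ has covariance dominated by that of $\|N\|_{\rm op}\|h\|\,G_Q$, where $dQ=h^2dP/\|h\|^2$. Anderson's inequality and the separability of $L^2$ give
$$\mathbb E\sup_{f\in\mathcal C}|\langle N\cdot\xi,fh\rangle|\le\|N\|_{\rm op}\|h\|\,w(\mathcal C).\tag{6}$$

Next let $q_f(\xi)=\langle N\cdot\xi,f\tau\rangle$, whose mean is $\langle N\cdot\Phi,f\rangle$. Take an independent copy $\xi'$ of $\xi$. The sequences $\zeta=(\xi+\xi')/\sqrt2$ and $\zeta'=(\xi-\xi')/\sqrt2$ are independent and standard Gaussian, and
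$$q_f(\xi)-q_f(\xi')=\langle N\cdot\zeta,f\,\Phi\cdot\zeta'\rangle+\langle N\cdot\zeta',f\,\Phi\cdot\zeta\rangle .$$
Jensen's inequality and (6) yield
$$\mathbb E\sup_{f\in\mathcal C}|q_f(\xi)-\langle N\cdot\Phi,f\rangle|\le2\|N\|_{\rm op}\,w(\mathcal C).$$

Apply this bound, and (6) with $h=1$, to each $N^{mk}$, and sum over $k$. Almost surely, the limits defining $D$ give $D(\tau,f)=0$ and $D(\tau,f\tau)=f$ for all $f\in\mathcal C$ at once. These limits are linear in $y$. Hence the $y_l$ of Step 3 are again the derivatives of the response, and (5) holds. ∎

## Appendix B. Upper Bounds

Throughout, $\lesssim$ hides constants that depend only on $p$ and $C_0$. We write $\omega=\omega_n(\varphi,\mathcal F)$.

**Step 1 (Existence of the weight).** On $L^2(P;\ell^2)$, the map $\|\cdot\|_n$ is a seminorm bounded by $\sqrt n$ times the Hilbert norm. The inequality $P(N\cdot A)\le\|A\|_n$ holds for all $A$ exactly when it holds with each of $\|A\|_{\rm nuc}$ and $\sqrt n\,P|A|$ on the right. This is the condition $\|N\|_n^*\le1$. By the Hahn–Banach theorem,
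$$\|A\|_n=\max\{P(N\cdot A):\|N\|_n^*\le1\}.\tag{7}$$

The set $\{N:\|N\|_n^*\le\omega\}$ is convex and weakly compact. The function $\langle f,\varphi-N\cdot B\rangle$ is affine in each argument and weakly continuous in $N$. The minimax theorem of Fan (1953) therefore gives
$$\min_{\|N\|_n^*\le\omega}\ \sup_{f\in\mathcal F}\langle f,\varphi-N\cdot B\rangle=\sup_{f\in\mathcal F}\{\langle f,\varphi\rangle-\omega\|fB\|_n\}.$$
If $\|fB\|_n\le1$, the last bracket is at most $\omega$. Otherwise $f/\|fB\|_n\in\mathcal F$, and the bracket is at most $0$. Since $\mathcal F$ is symmetric, (2) follows.

**Step 2 (Sampling noise).** Write $\hat\xi=r\xi+\eta$ and $\hat\xi'=r\xi+\eta'$. Given $\xi$, the errors $\eta$ and $\eta'$ are independent and centred. For $a\in\ell^2$, put $h_a=\sum_ja_je_j/\sqrt{\lambda_j+1/n}$, so that $\|h_a\|^2\le n|a|^2$. By Assumption 4,
$$\mathbb E[(a\cdot\eta)^2\mid\xi]\lesssim n^{-1}P\{h_a^2(1+\tau^2)\}.$$

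Now let $a$ be a Hilbert-valued polynomial in $\xi$ of degree at most two. For almost every $x$, so is the scalar $h_a(x)$. Its $L^4$ and $L^2$ norms are comparable by Gaussian hypercontractivity (Janson, 1997, Chapter 5). Since $\tau(x)$ is Gaussian with variance at most one, the Cauchy–Schwarz inequality gives
$$\mathbb E(a\cdot\eta)^2\lesssim n^{-1}\mathbb E\|h_a\|^2\le\mathbb E|a|^2.\tag{8}$$

For a polynomial $A$ of degree at most two with values in $\ell^2\otimes\ell^2$, define $h_A(x,x')$ by the same rule in both coordinates. The conditional second moment of $A\cdot(\eta\otimes\eta')$ is at most a constant times
$$n^{-2}\iint h_A(x,x')^2\,\{1+\tau(x)^2\}\{1+\tau(x')^2\}\,dP(x)\,dP(x').$$
The same argument gives
$$\mathbb E\{A\cdot(\eta\otimes\eta')\}^2\lesssim\mathbb E|A|^2.\tag{9}$$

**Step 3 (Noise from the head).** For a Hilbert-valued function $Z$, expansion in coordinates gives
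$$|P(N\otimes Z)|^2\le\|N\|_{\rm op}^2\,P|Z|^2.\tag{10}$$

Put $W=(rN)\cdot\xi$, $\bar\tau=(rB)\cdot\xi$ and $d_N=N\cdot B$. At each $x$, we have $\mathbb E[W\tau]=d_N$ and $\mathbb E[\bar\tau\tau]=|B|^2\le1$.

Let $[\,\cdot\,]$ denote the Wick product of Gaussian variables. An integrated Wick product of order $k$ has second moment at most $k!$ times the squared norm of its coefficient tensor (Janson, 1997, Chapters 3–4). We also have $\|rN\|_{\rm op}\le\|N\|_{\rm op}$ and $|rB|\le|\Phi|\le1$. For nonrandom $Z$, inequality (10) therefore implies
$$\mathbb E|P(\Pi Z)|^2\le6\,\omega^2P|Z|^2\qquad\text{for }\Pi\in\{W,\ [W\tau],\ [W\bar\tau],\ [W\bar\tau\tau]\}.\tag{11}$$

**Step 4 (Stage-2 variance).** The two weights decompose as
$$\hat W=W+N\cdot\eta,\qquad \hat W_{\rm NIE}=[W\bar\tau]+\bar\tau\,(N\cdot\eta)+W\,(B\cdot\eta')+(N\cdot\eta)(B\cdot\eta').\tag{12}$$
Let $\hat U$ be either weight. At each $x$, inequalities (8) and (9) and Gaussian moment bounds give
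$$\mathbb E[\hat U(x)^2\{1+\tau(x)^2\}]\lesssim|N(x)|^2\le n\omega^2 .$$
Given $\xi$ and the first two folds, $\mathbb P_3[\hat U\tilde Y]$ has mean $\langle\hat U,\tau_Y\rangle$. By Assumption 4, its expected conditional variance is $\lesssim\omega^2P(v+1)\lesssim\omega^2$. It remains to study $\langle\hat U,\tau_Y\rangle$.

**Step 5 (Part (a)).** We have
$$\langle\hat W,\tau_Y\rangle-\langle\varphi,\theta_2\rangle=\langle\theta_2,d_N-\varphi\rangle+P(\theta_1W)+P(\theta_2[W\tau])+(N^*\tau_Y)\cdot\eta .$$
The first term is bounded by (2), the next two by (11), and the last by (8). Each has mean square $\lesssim\omega^2$.

**Step 6 (Part (b)).** Now $\omega=\omega_n$, and (2) gives $P|d_N-1|\le\omega$. The constant $f=n^{-1/2}$ satisfies $\|fB\|_n\le1$, so $\omega\ge n^{-1/2}$. We pair each of the four terms of $\hat W_{\rm NIE}$ in (12) with $\tau_Y$.

*First term.* The identity $[W\bar\tau]\,\tau=[W\bar\tau\tau]+|B|^2W+d_N\bar\tau$ gives
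$$\begin{aligned}\langle[W\bar\tau],\tau_Y\rangle-\langle\theta_2,\tau\rangle={}&P(\theta_1[W\bar\tau])+P(\theta_2[W\bar\tau\tau])+P(\theta_2|B|^2W)\\&+\langle\theta_2(d_N-1),\bar\tau\rangle+\langle\theta_2,\bar\tau-\tau\rangle .\end{aligned}$$
The first three summands are bounded by (11). The fourth has standard deviation at most $P|d_N-1|\le\omega$. The fifth has variance $\sum_j\lambda_j(1-r_j^2)^2\langle\theta_2,e_j\rangle^2\le1/n$.

*Second term.* It equals $N^*(\bar\tau\tau_Y)\cdot\eta$. By (8), its mean square is $\lesssim\omega^2\,\mathbb E\|\bar\tau\tau_Y\|^2\lesssim\omega^2$.

*Third term.* It equals $(a_1+a_2+a_3)\cdot\eta'$, where
$$a_1=P\{(\theta_1W+\theta_2[W\tau])B\},\qquad a_2=P\{\theta_2(d_N-1)B\},\qquad a_3=P(\theta_2B).$$
Here $\mathbb E|a_1|^2\lesssim\omega^2$ by (11), and $|a_2|\le\omega$. The function $h_{a_3}=\sum_jr_j^2\langle\theta_2,e_j\rangle e_j$ has norm at most one. By (8), the mean square is $\lesssim\omega^2+1/n$.

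*Fourth term.* It equals $P(\tau_YN\otimes B)\cdot(\eta\otimes\eta')$. By (9) and (10), its mean square is $\lesssim\omega^2$.

Since $P(\mathrm{NIE})=\langle\theta_2,\tau\rangle$, this proves the upper bound for the indirect effect. The bound for the direct effect follows from $\mathbb E(\mathbb P_3\tilde Y-P\tau_Y)^2\lesssim1/n$. ∎

## Appendix C. Lower Bounds

**Step 1 (A difficult direction).** Assume $\omega>0$ and fix $\delta=10^{-4}$. Take a feasible function in the definition of $\omega$ that attains at least $\omega/2$, and multiply it by $\delta/2$. This gives $f\in\mathcal F$ with $|f|\le\delta$ and $\langle\varphi,f\rangle\ge\delta\omega/4$. It also gives a decomposition
$$fB=A_1+A_2,\qquad \|A_1\|_{\rm nuc}\le\delta,\qquad \sqrt n\,P|A_2|\le\delta .$$

Splitting each singular value of $A_1$ into two square roots, we can write $A_1(x)=QG(x)$. Here $G\in L^2(P;\ell^2)$ has $P|G|^2\le\delta$, and $Q$ is an operator on $\ell^2$ with $\|Q\|_{\rm HS}^2\le\delta$. Define
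$$\sigma^2(x)=1+|G(x)|^2+\sqrt n\,|A_2(x)|,\qquad c(x)=f(x)\{|B(x)|^2-|\Phi(x)|^2\}.$$
Then $|c|\le\delta$, $P\sigma^2\le1+2\delta$, and
$$nP(|A_2|^2/\sigma^2)\le\delta.\tag{13}$$

**Step 2 (Two priors on models).** Given $X$, let $(V,\varepsilon)$ be centred Gaussian with variances $1$ and $\sigma^2(X)$ and covariance $c(X)$. Let $V'$ be an independent standard normal error. Let $\zeta$ and $\zeta'$ be standard Gaussian sequences, drawn once, independently of each other and of $\xi$. Consider two hypotheses.

- $H_1$: $\theta_1=G\cdot\zeta$ and $\theta_2=f$. The mediator is $M(t)=t\tau+V$, and $Y(t,m)=\theta_1t+f\,(m-V)+\varepsilon$.
- $H_0$: $\theta_1=G\cdot\zeta+f\,(\Phi\cdot\zeta')$ and $\theta_2=0$. The mediator is $M(0)=V$, $M(1)=\tau+V'$, and $Y(t,m)=\theta_1t+\varepsilon$.

Both are rank preserving. Under either, $\mathbb E\|\theta_1\|^2\le2\delta$. When $\|\theta_1\|\le1$, Assumption 4 holds with $v=2\theta_1^2+\sigma^2$. Conditioning a prior on this event keeps it independent of $\xi$, and changes the law of the data by at most $2\delta$ in total variation.

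**Step 3 (Reduction to a cross-covariance).** Work with the unconditioned priors, and condition on all $(X_i,T_i)$. The controls have the same law under both hypotheses and are independent of the treated units.

Among the treated, the vectors $(M_i)$ and $(Y_i)$ are jointly centred Gaussian. Their covariance matrices $\Sigma_M$ and $\Sigma_Y$ are the same under both hypotheses. Let bold letters denote matrices whose rows are evaluated at the treated $X_i$. Then
$$\Sigma_M\succeq I+\mathbf B\mathbf B^\top,\qquad \Sigma_Y\succeq\operatorname{diag}\{\sigma^2(X_i)\}+\mathbf G\mathbf G^\top.\tag{14}$$

The cross-covariance $\Gamma_{ij}=\operatorname{Cov}(Y_i,M_j)$ vanishes under $H_0$. Under $H_1$, it is $f(X_i)\,\Phi(X_i)\cdot\Phi(X_j)$ for $i\ne j$. By the choice of $c$, its diagonal is $f(X_i)|B(X_i)|^2$.

Define a contraction $\mathcal J:\ell^2\to L^2$ by $\mathcal Ja=\sum_j(1+n\lambda_j)^{-1/2}a_je_j$. Since $\lambda_j-b_j^2=n^{-1/2}b_j(1+n\lambda_j)^{-1/2}$, under $H_1$ we have almost surely
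$$\Gamma_{ij}=\sum_{l=1}^2\Big\{A_l(X_i)\cdot B(X_j)+\frac{\mathbf 1\{i\ne j\}}{\sqrt n}\,\big(\mathcal JA_l(X_i)\big)(X_j)\Big\}.\tag{15}$$

**Step 4 (Bounding the cross-covariance).** For a matrix $C$, let $\Delta(C)=\|\Sigma_Y^{-1/2}C\,\Sigma_M^{-1/2}\|_{\rm HS}$. We use (14) to bound $\Delta$ for each of the four matrices in (15).

1. The matrix $(A_1(X_i)\cdot B(X_j))$ equals $\mathbf GQ^*\mathbf B^\top$. Hence $\Delta^2\le\|Q\|_{\rm HS}^2\le\delta$.
2. The matrix $\mathbf A_2\mathbf B^\top$ has $\Delta^2\le\sum_i|A_2(X_i)|^2/\sigma^2(X_i)$. By (13), the mean is at most $\delta$.
3. The off-diagonal matrix for $A_2$ has $\Delta^2\le n^{-1}\sum_{i\ne j}(\mathcal JA_2(X_i))(X_j)^2/\sigma^2(X_i)$. Integrating over $X_j$ and using (13), the mean is at most $\delta$.
4. The operator $\mathcal JQ$ has a kernel $Z\in L^2(P;\ell^2)$ with $P|Z|^2\le\delta$. The off-diagonal matrix for $A_1$ is $n^{-1/2}\mathbf G\mathbf Z^\top$ minus its diagonal. The full matrix has $\Delta^2\le n^{-1}\sum_j|Z(X_j)|^2$. The diagonal obeys the same bound, because $\sigma^2\ge|G|^2$. Their difference therefore has $\mathbb E\Delta^2\le4\delta$.

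By the triangle inequality, $\mathbb E\Delta(\Gamma)\le5\sqrt\delta$.

The canonical correlations $\rho_k$ between the two vectors satisfy $\sum_k\rho_k^2=\Delta(\Gamma)^2$. The conditional Kullback–Leibler divergence of $H_1$ from $H_0$ is $-\frac12\sum_k\log(1-\rho_k^2)$. It is at most $\Delta(\Gamma)^2$ when $\Delta(\Gamma)^2\le1/2$. Using Pinsker's inequality in that case and the trivial bound otherwise, the conditional total variation is at most $\sqrt2\,\Delta(\Gamma)$.

After averaging over the design and conditioning the priors as in Step 2, the total variation between the two laws of the data is at most
$$5\sqrt{2\delta}+4\delta<0.1 .$$

**Step 5 (Conclusion).** In part (a), the target is $0$ under $H_0$ and at least $\delta\omega/4$ under $H_1$. Under one of the two hypotheses, any estimator therefore errs by at least $\delta\omega/8$ with probability at least $0.45$.

In part (b), take $(\varphi,\mathcal F)=(1,\mathcal F_\infty)$. The average indirect effect is $0$ under $H_0$. Under $H_1$ it is $\langle f,\tau\rangle\sim\mathcal N(0,s^2)$, with $s\ge c_0\delta\omega_n/4$. Its absolute value exceeds $s/2$ with probability greater than $0.6$. Compare the probabilities of the event $\{|\hat\psi|\ge s/4\}$ under the two hypotheses. The two probabilities of an error of at least $s/4$ sum to at least $0.6-0.1$. Hence $\mathfrak r_n\ge s/8$.

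An estimator of the average direct effect yields one of the average indirect effect with additional error $O(n^{-1/2})$. Its minimax error is therefore at least $c\,\omega_n-Cn^{-1/2}$. It is also at least $c'n^{-1/2}$, by comparing the constants $\theta_1=\pm\frac12n^{-1/2}$ with $\theta_2=0$ and standard normal errors. Together these bounds give a constant multiple of $\omega_n$. ∎

## Appendix D. Evaluation of the Modulus

### D.1 Proof of Theorem 2(c)

Suppose that $P(E)>0$ and $s=\|\mathbf 1_E\Phi\|_{\rm nuc}<\infty$. Since all $r_j\le1$, the function $f=\mathbf 1_E/\max(1,s)$ satisfies $\|fB\|_n\le\|f\Phi\|_{\rm nuc}\le1$. Thus $\omega_n\ge P(E)/\max(1,s)$ for every $n$.

Conversely, let $\Phi$ be nowhere nuclear and let $\epsilon>0$. Step 2 of Appendix A.1 gives a finite $N$ with $\|N\|_{\rm op}<\epsilon$ and $\|1-N\cdot\Phi\|<\epsilon$. By approximating its finitely many coordinates, we may take $N$ bounded. If $|f|\le1$ and $\|fB\|_n\le1$, then (7) gives
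$$Pf\le\|1-N\cdot B\|+\|N\|_n^* .$$
Each $r_j$ tends to $1$, so $\limsup_n\omega_n\le2\epsilon$. ∎

### D.2 Proof of Corollary 2

Splitting $B$ after its $n$th coordinate gives $\|B\|_n\le S_n$. The constant $\min(1,1/S_n)$ is therefore feasible, which gives both lower bounds.

For the upper bound, the coefficients in (3) satisfy $0\le u_j\le1$ and $\sum_ju_j^2\le2n$. They also satisfy $\sum_ju_jb_j\ge S_n/2$. Indeed, if $\sqrt n\,b_{n+1}\le\beta_n$, this sum equals $S_n$. Otherwise $\sum_{j\le n}b_j\ge nb_{n+1}>\sqrt n\,\beta_n$. Averaging within eigenspaces preserves all three properties.

By homogeneity, $N\cdot B=1$ and $\|N\|_n^*\le2\sqrt2/S_n$. Then (7) gives $\omega_n\le2\sqrt2/S_n$, and trivially $\omega_n\le1$.

If $\sum_j\sqrt{\lambda_j}=\infty$, then $S_n\to\infty$, so $\Phi$ is nowhere nuclear by Theorem 2(c). If the sum is finite, $\Phi$ itself is nuclear. ∎

### D.3 The entries of the table

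Let $\lambda_j\asymp j^{-a}$ with $a>1$. Then $b_j\asymp\min(j^{-a/2},\sqrt n\,j^{-a})$, and the two expressions cross at $j\asymp n^{1/a}$. Also $\sqrt n\,\beta_n\asymp n^{3/2-a}\le n^{1/a-1/2}$. Consequently,
$$S_n\asymp\begin{cases}n^{1/a-1/2},&1<a<2,\\ \log n,&a=2,\\ 1,&a>2.\end{cases}$$

The Matérn spectrum on the torus has $a=1+2\nu/d$.

The infinite ReLU layer is $\Phi(x)=(w\mapsto(w^\top x)_+)$, with $w$ and $x$ uniform on the unit sphere of $\mathbb R^d$. Its singular value on the spherical harmonics of degree $l$ is positive for $l=0,1$. It is zero for odd $l\ge3$, and of exact order $l^{-(d+2)/2}$ for even $l\ge2$ (Bach, 2017, Appendix D). The multiplicities are of order $l^{d-2}$, so $a=(d+2)/(d-1)$.

In both cases the constant function is an eigenfunction with positive eigenvalue, so $c_0>0$.

For the last row, give the constant function eigenvalue $1/2$, and give each of $k$ nonconstant Walsh functions eigenvalue $1/(2k)$. Then $c_0^2=1/2$ and $S_n\asymp1+\min(\sqrt k,\ n/\sqrt k)$, uniformly in $k$ and $n$.
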